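# A Short Proof of the Learnability of Demand Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beigman and Vohra bound the number of observations after which any demand function that agrees with the data, and belongs to a class of finite fat shattering dimension, is a reliable forecast. We prove their theorem by a single induction on the number of observations. The induction compares the probability that a bad hypothesis survives the sample with the expected number of shattered subsets of the sample. It uses no covering or packing numbers, quantization, symmetrization or concentration inequality, and it quotes no result from learning theory.

The proof also gives a stronger bound. With $d$ goods and error $\varepsilon$, the factor $d$ becomes $\log_2^2(2d)$, the factor $1/\varepsilon^2$ becomes $1/\varepsilon$, and the dimension is needed only at scale $\sqrt\varepsilon/3$. We apply the bound to income-Lipschitz demand functions.

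## 1. INTRODUCTION

An economist who watches a consumer sees prices and purchases, but never preferences. Afriat [1] determined when a finite record of this kind can be explained by utility maximization, and Varian [16] used such explanations to forecast. A function that explains past purchases may still predict future ones badly. How long must the record be before this becomes unlikely?

The main theorem of Beigman and Vohra [9, Theorem 11] answers this question for a class $\mathcal C$ of demand functions on $d$ goods. It states that every algorithm $A$ returning a member of $\mathcal C$ that agrees with the sample has sample complexity

$$
m_A(\varepsilon,\delta)\le \frac{c_1}{\varepsilon^2}\left(d\cdot \mathrm{fat}_{\mathcal C}(c_2\varepsilon)\ln^2\frac{c_3}{\varepsilon}+\ln\frac{c_4d}{\delta}\right) \tag{1}
$$

for positive constants $c_1,\dots,c_4$. We prove the stronger bound

$$
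m_A(\varepsilon,\delta)\le\left\lceil \frac{10}{\varepsilon}\left(\log_2^2(2d)\cdot \mathrm{fat}_{\mathcal C}\Big(\frac{\sqrt\varepsilon}{3}\Big)\ln\frac{20}{\varepsilon}+\ln\frac1\delta\right)\right\rceil . \tag{2}
$$

The entire proof is in Section 4.

Earlier work offers three approaches to bounds of this type. The first goes through covering numbers. Following Alon et al. [3] and Anthony and Bartlett [6], the argument in [9] passes from covers to packings, quantizes the class, and bounds the packing number by a recursion. It then invokes a uniform convergence theorem, which rests on a second sample, random permutations and a Chernoff bound. For scalar functions, sharper covering estimates are due to Mendelson and Vershynin [12], Rudelson and Vershynin [14] and Aiyer et al. [2]. Alon, Hanneke, Moran and Waknine [5] combine covers with chaining to obtain uniform convergence at the optimal rate and scale. In this approach a combinatorial estimate must be followed by a separate probabilistic argument.

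The second approach treats the error as a maximum of $d$ scalar errors and bounds the dimension of the class of maxima. Attias and Kontorovich [8] give such bounds, and show that the sum of the coordinate dimensions must in general be multiplied by $\log d$. This factor is absent from (1), and a scalar learning theorem is still needed afterwards.

The third approach, which is closest to ours, considers only hypotheses that fit the sample. Anthony and Bartlett [7] studied this problem for scalar functions under the name of approximate interpolation. Bourneuf, Charbit and Thomassé [10] extended the $\varepsilon$-net theorem of Haussler and Welzl [11] to partial concept classes. They obtain nets of size $O(\frac s\varepsilon\log\frac1\varepsilon)$ in dimension $s$, so the order of (2) for a single good is to be expected from their work. However, a sampling bound of this form, applied to one good at a time, gives order $\frac d\varepsilon(s\log\frac d\varepsilon+\log\frac d\delta)$. This does not imply (1) when $d$ is large.

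Our proof merges the combinatorial and probabilistic arguments into one induction, which handles all goods together. It borrows three ideas:

- The way of counting shattered sets is Pajor's [13]. It also underlies [3, 9], and was used for partial concept classes by Alon, Hanneke, Holzman and Moran [4].
- Bounds by a power of such a count appear in [12, 14].
- Testing a bad hypothesis on fresh data goes back to Vapnik and Chervonenkis [15].

Our contribution is Lemma 2. It rests on the observation that, when a single observation is added, the failure probability and the expected count satisfy matching recursions.

## 2. DEMAND AND RATIONALITY

There are $d$ goods, and income is normalized to $1$. Superscripts denote coordinates. As in [9], prices range over $\Gamma=(1,\infty)^d$, with the metric

$$d_P(p,q)=\max_j\left|\frac1{p^j}-\frac1{q^j}\right|.$$

A *demand function* assigns to each $p\in\Gamma$ a bundle $f(p)$ that maximizes a fixed monotone concave utility over the budget set $\{x\in\mathbb R^d_+:p\cdot x\le1\}$. Affordable bundles satisfy $0\le x^j\le 1/p^j$, so they lie in $[0,1]^d$. This boundedness is the only property of demand used in Section 4.

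## 3. SUPERVISED LEARNING

An *observation* is a pair $z=(p,x)\in\Gamma\times[0,1]^d$. A *sample* $S=(z_1,\dots,z_n)$ consists of independent observations $z_i=(p_i,x_i)$ from an arbitrary Borel distribution $\mathbb P$. The error of a hypothesis $f$ is

$$er(f)=\mathbb E\,\|f(p)-x\|_\infty^2 .$$

Errors and probabilities are at most $1$, so we take $0<\varepsilon,\delta\le1$ throughout.

**DEFINITION 1.** *The sample complexity $m_A(\varepsilon,\delta)$ of an algorithm $A$ is the least $m$ such that, for every $\mathbb P$ and every sample size $n\ge m$, the probability that $A$ returns a hypothesis with $er(f)\ge\varepsilon$ is at most $\delta$.*

**DEFINITION 2.** *Distinct prices $p_1,\dots,p_k$ are $\gamma$-shattered by $\mathcal C$ if there are Euclidean unit vectors $u_i$, called normals, and numbers $\alpha_i,\beta_i$ with $\beta_i-\alpha_i>\gamma$, such that for every $J\subseteq\{1,\dots,k\}$ some $f\in\mathcal C$ satisfies*

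$$u_i\cdot f(p_i)\ge\beta_i\quad(i\in J),\qquad u_i\cdot f(p_i)\le\alpha_i\quad(i\notin J).$$

*The fat shattering dimension $\mathrm{fat}_{\mathcal C}(\gamma)$ is the supremum of such $k$.*

This is Definition 2 of [9], with the pair of parallel hyperplanes at each price written in coordinates. That definition also names a witness in $\mathbb R^d_+$ between the two hyperplanes. One can always be found on a segment joining two values on opposite sides.

Let $V=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed coordinate vectors. We write $\mathrm{fat}^V_{\mathcal C}(\gamma)$ for the dimension obtained by allowing only normals in $V$. Clearly $\mathrm{fat}^V_{\mathcal C}\le \mathrm{fat}_{\mathcal C}$, and both are nonincreasing in $\gamma$.

The events below are built from statements that some function in a subclass satisfies finitely many strict inequalities at the observations. For any class of continuous functions, in particular any income-Lipschitz class, these events are open and hence measurable. For other classes we adopt the usual convention, implicit in [9], that they are measurable.

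## 4. UPPER BOUNDS

### 4.1 Fitting and Missing

Fix $\tau>0$. For an observation $z=(p,x)$ and $v\in V$, we say that

- $f$ *fits* $z$ if $\|f(p)-x\|_\infty<\tau$;
- $f$ *misses $z$ in direction $v$* if $v\cdot(f(p)-x)>3\tau$.

We say that $f$ *misses* $z$ if it does so in some direction, that is, if $\|f(p)-x\|_\infty>3\tau$. It fits a sample if it fits every observation in it.

A *marked set* is a set $I\subseteq\{1,\dots,n\}$ together with a direction $v_i\in V$ for each $i\in I$. A class $G\subseteq\mathcal C$ *shatters* this marked set on $S$ if, for every $J\subseteq I$, some $f_J\in G$ misses $z_i$ in direction $v_i$ for all $i\in J$ and fits $z_i$ for all $i\in I\setminus J$. The empty marked set is shattered exactly when $G$ is nonempty.

**LEMMA 1.** *A shattered marked set has at most $\mathrm{fat}^V_{\mathcal C}(2\tau)$ elements.*

*Proof:* The prices $p_i$, $i\in I$, are distinct. Indeed, suppose $p_i=p_j$ with $i\ne j$. Since $f_\emptyset$ fits both observations, $\|x_i-x_j\|_\infty<2\tau$. Then no function can fit $z_i$ and miss $z_j$, yet $f_{\{j\}}$ does.

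Now Definition 2 holds with $\gamma=2\tau$, $u_i=v_i$, $\alpha_i=\max_{J\not\ni i}v_i\cdot f_J(p_i)$ and $\beta_i=\min_{J\ni i}v_i\cdot f_J(p_i)$. $\square$

### 4.2 A Counting Lemma

For $G\subseteq\mathcal C$ and a random sample $S$ of size $n$, define

$$
\begin{aligned}
\pi_n(G)&=\text{the probability that some } f\in G \text{ fits } S,\\
N_n(G)&=\text{the expected number of marked sets that } G \text{ shatters on } S .
\end{aligned}
$$

Note that $\pi_n(G)$ is nonincreasing in $n$, while $N_n(G)$ is nondecreasing in both $n$ and $G$. Put $r=\log_2(2d)$, so that $r\ge1$ and $|V|=2^r$.

**LEMMA 2.** *Suppose that each $f\in G$ misses a random observation with probability at least $\eta>0$. Then for all $n\ge0$,*

$$(1+\eta/2)^n\,\pi_n(G)\le N_n(G)^r .$$

*Proof:* Write $\lambda=1+\eta/2$. We use induction on $n$, simultaneously for all classes that satisfy the hypothesis. Subclasses inherit the hypothesis. If $G$ is empty both sides vanish, so assume it is not. For $n=0$ both sides equal $1$.

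Let $S$ be a sample of size $n$ and let $z$ be one more observation. Let $G_{z,0}$, $G_{z,v}$ and $G_{z,*}=\bigcup_{v\in V}G_{z,v}$ consist of the members of $G$ that, respectively, fit $z$, miss $z$ in direction $v$, and miss $z$. Put

$$a_z=N_n(G_{z,0}),\qquad b_z=\max_{v\in V}N_n(G_{z,v}),\qquad W=N_{n+1}(G).$$

*The count.* Fix $S$, $z$ and $v$. Let $\mathcal A$ and $\mathcal B$ be the families of marked sets shattered on $S$ by $G_{z,0}$ and by $G_{z,v}$. On $(S,z)$ the class $G$ shatters every member of $\mathcal A\cup\mathcal B$. It also shatters every member of $\mathcal A\cap\mathcal B$ extended by the index $n+1$ with direction $v$. These are $|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|=|\mathcal A|+|\mathcal B|$ distinct marked sets. Averaging over $S$, maximizing over $v$ and then averaging over $z$ gives

$$\mathbb E_z[a_z+b_z]\le W. \tag{3}$$

*The probability.* By definition, $\mathbb E_z\,\pi_n(G_{z,0})=\pi_{n+1}(G)$. If $S$ is fixed and some $f\in G$ fits it, then this same $f$ misses $z$ with probability at least $\eta$. Hence $\mathbb E_z\,\pi_n(G_{z,*})\ge\eta\,\pi_n(G)\ge\eta\,\pi_{n+1}(G)$. Together these give

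$$\lambda\,\pi_{n+1}(G)\le\mathbb E_z\Big[\pi_n(G_{z,0})+\tfrac12\pi_n(G_{z,*})\Big]. \tag{4}$$

*The comparison.* Every $H\subseteq G$ has $N_n(H)\le W$. The induction hypothesis therefore gives

$$\lambda^n\pi_n(G_{z,0})\le a_z^r\le W^{r-1}a_z .$$

It also bounds $\lambda^n\pi_n(G_{z,*})$ in two ways. Applied to $G_{z,*}$ itself, it gives $W^r$. Applied to the $2^r$ classes $G_{z,v}$, with a union bound, it gives $2^rb_z^r$. Thus

$$\lambda^n\pi_n(G_{z,*})\le\min(W,2b_z)^r\le 2W^{r-1}b_z .$$

Substituting these two estimates in (4) and using (3), we obtain

$$\lambda^{n+1}\pi_{n+1}(G)\le W^{r-1}\,\mathbb E_z[a_z+b_z]\le W^r. \qquad\square$$

### 4.3 Bounding the Sample Complexity

**THEOREM 3.** *Let $\mathcal C$ be a class of functions from $\Gamma$ to $[0,1]^d$, and let $s$ be a real number with $s\ge\mathrm{fat}^V_{\mathcal C}(\sqrt\varepsilon/3)$. Suppose that*

$$n\ge\frac{10}{\varepsilon}\left(s\log_2^2(2d)\ln\frac{20}{\varepsilon}+\ln\frac1\delta\right).$$

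*Then for every $\mathbb P$, with probability at least $1-\delta$, every $f\in\mathcal C$ with $\max_{i\le n}\|f(p_i)-x_i\|_\infty<\sqrt\varepsilon/6$ has $er(f)<\varepsilon$.*

*Proof:* Take $\tau=\sqrt\varepsilon/6$ and $G=\{f\in\mathcal C:er(f)\ge\varepsilon\}$. We must show that $\pi_n(G)\le\delta$. Since $\|f(p)-x\|_\infty\le1$,

$$er(f)\le 9\tau^2+\mathbb P(f\text{ misses }z)=\varepsilon/4+\mathbb P(f\text{ misses }z).$$

So Lemma 2 applies to $G$ with $\eta=\varepsilon/2$.

By Lemma 1, for any $0<t\le1$,

$$N_n(G)\le\sum_{0\le i\le s}\binom ni(2d)^i\le t^{-s}(1+2dt)^n\le t^{-s}e^{2dtn}.$$

Choose $t=(\varepsilon/20)^r$. Then $2dtr=r(\varepsilon/10)^r\le\varepsilon/10$, because $r\le10^{r-1}$. Also $\ln(1+\varepsilon/4)\ge\varepsilon/(4+\varepsilon)\ge\varepsilon/5$. Lemma 2 now gives

$$\pi_n(G)\le e^{-\varepsilon n/5}N_n(G)^r\le\Big(\frac{20}{\varepsilon}\Big)^{sr^2}e^{-\varepsilon n/10}\le\delta. \qquad\square$$

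**COROLLARY 4** (the theorem of Beigman and Vohra). *Let $\mathcal C$ be a class of demand functions whose fat shattering dimension is finite. Every algorithm that returns a member of $\mathcal C$ agreeing with the sample satisfies (2). Consequently it satisfies (1), with $c_1=30$, $c_2=1/3$, $c_3=20$ and $c_4=e$.*

*Proof:* Theorem 3 with $s=\mathrm{fat}_{\mathcal C}(\sqrt\varepsilon/3)$ gives (2). To deduce (1), use $s\le\mathrm{fat}_{\mathcal C}(\varepsilon/3)$, $1/\varepsilon\le1/\varepsilon^2$, $\ln(20/\varepsilon)\ge1$ and $r^2\le3d$. The last inequality holds because $r^22^{-r}\le(2/(e\ln2))^2<3/2$. Replacing $\ln(1/\delta)$ by $\ln(ed/\delta)$ absorbs the rounding. $\square$

The rule for choosing the hypothesis plays no role. In particular, the corollary covers Afriat's piecewise linear construction (Algorithm 1 of [9]) for any such class that contains its output.

## 5. LEARNING FROM REVEALED PREFERENCE

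**DEFINITION 3.** *A demand function $f$ is $L$-income-Lipschitz if $\|f(p)-f(q)\|_\infty\le L\,d_P(p,q)$ for all $p,q\in\Gamma$.*

Beigman and Vohra apply (1) to classes of such functions through the packing estimate $\mathrm{fat}_{\mathcal C}(\gamma)\le(L/\gamma)^d$ [9, Theorem 12]. The constant in that estimate needs adjustment. For example, with two goods the demands $(1/p^1,0)$ and $(0,1/p^2)$ are $1$-income-Lipschitz. They $1.1$-shatter a single price near $(1,1)$, although $(1/1.1)^2<1$. The following variant of their packing argument suffices for the application, and allows the normals to differ from price to price.

**THEOREM 5.** *If every member of $\mathcal C$ is an $L$-income-Lipschitz demand function, then*

$$\mathrm{fat}^V_{\mathcal C}(\gamma)\le\Big(\frac{3L}{\gamma}\Big)^d\qquad\text{and}\qquad \mathrm{fat}_{\mathcal C}(\gamma)\le\Big(\frac{3\sqrt d\,L}{\gamma}\Big)^d .$$

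*Proof:* Consider a nonempty $\gamma$-shattered set whose normals satisfy $\|u_i\|_1\le\kappa$. We may take $\kappa=1$ for the first bound and $\kappa=\sqrt d$ for the second.

As all coordinates of $q$ tend to infinity, $f(q)$ tends to $0$. Since $d_P\le1$, every $f\in\mathcal C$ therefore takes values in $[0,L]^d$. Shattering even one price then requires $\kappa L>\gamma$, so $k=\lceil\kappa L/\gamma\rceil$ is at most $2\kappa L/\gamma$.

Taking reciprocals of the coordinates identifies $(\Gamma,d_P)$ with $(0,1)^d$ under the maximum norm. Divide this cube into $k^d$ cells of side $1/k$. Suppose that one cell, with center $p_0$, contains $d+1$ of the shattered prices, say $p_1,\dots,p_{d+1}$. Their normals are linearly dependent, so $\sum_i a_iu_i=0$ for some coefficients with $\sum_i|a_i|=1$.

Let $f$ and $g$ be the functions that Definition 2 provides for $J=\{i:a_i>0\}$ and for its complement, and put $h=f-g$. Then

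$$\gamma<\sum_i a_i\,u_i\cdot h(p_i)=\sum_i a_i\,u_i\cdot\big(h(p_i)-h(p_0)\big)\le\kappa\cdot2L\cdot\frac1{2k}\le\gamma,$$

a contradiction. Hence the shattered set has at most $dk^d\le(3/2)^d(2\kappa L/\gamma)^d=(3\kappa L/\gamma)^d$ elements. $\square$

**COROLLARY 6.** *Every algorithm that returns an $L$-income-Lipschitz demand function agreeing with the sample satisfies*

$$m_A(\varepsilon,\delta)\le\left\lceil\frac{10}{\varepsilon}\left(\Big(\frac{9L}{\sqrt\varepsilon}\Big)^d\log_2^2(2d)\ln\frac{20}{\varepsilon}+\ln\frac1\delta\right)\right\rceil .$$

*Proof:* By Theorem 5, we may take $s=(9L/\sqrt\varepsilon)^d$ in Theorem 3. $\square$

By the estimates in the proof of Corollary 4, this implies the bound obtained by combining Theorems 11 and 12 of [9], with $c_2=1/9$. It also lowers the exponent of $1/\varepsilon$ in that bound from $d+2$ to $d/2+1$.

## 6. FUTURE RESEARCH

The number of goods enters Theorem 3 through two logarithms. One comes from counting the directions of a marked set, and the other from the exponent $r$ in Lemma 2. We do not know whether both are necessary.

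Like the theorem of [9], our result concerns hypotheses that agree with the sample, here up to a tolerance of $\sqrt\varepsilon/6$. It does not assert uniform convergence of sample errors. It would be interesting to find an equally short induction for consumers whose choices are occasionally far from every function in the class.
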